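# ALMOST EVERYWHERE CONSISTENCY, FOR ALL DENSITIES, OF A MAXIMUM LIKELIHOOD HERMITE SERIES ESTIMATE WITH LACUNARY TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density $f$ on $\mathbb R^d$ is estimated from $n$ observations by maximum likelihood among the densities whose square root is a Hermite series of degree at most $N$ in each variable. If $N(n)\to\infty$ through a lacunary sequence, such as the powers of two, and $N^d=O(n/\log^5n)$, the estimate converges to $f(x)$ almost surely for almost all $x$, whatever the density $f$. No choice of $N(n)$ gives the classical linear estimate this property. Under a logarithmic moment condition the growth restriction can be relaxed to $N^{d/2}=O(n^{1-\beta})$, $\beta>0$. For arbitrary $N(n)$, the estimate and its Gallant–Nychka variant are $L_1$ consistent for all densities if and only if $N\to\infty$ and $N^{d/2}/n\to0$.

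**Key words:** density estimate, nonparametric, Hermite series, maximum likelihood, universal consistency.

## 1. Introduction

We ask whether a Hermite series can recover every probability density at almost every point. Orthogonal series estimates go back to Čencov (1962), and the Hermite one to Schwartz (1967). Greblicki and Pawlak (1985) proved that, with sample means as coefficients, it is consistent almost everywhere for all $f\in L_p(\mathbb R)$, $p>1$, exactly when $N\to\infty$ and $N^{1/2}/n\to0$. They also observed that Kolmogorov's divergent Fourier series excludes $p=1$, the one case which covers all densities. The border is now known more precisely. A preprint of OpenAI (2026) claims almost everywhere convergence of Fourier series in $L\log L$, and Gabdullin (2026) obtains divergence in $\varphi(L)$ whenever $\varphi(u)=o(u\sqrt{\log u})$. Thinning out the values of $N$ does not reach $L_1$ either, since divergence can be arranged along any prescribed subsequence, see Gosselin (1958) and Konyagin (2005).

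Good and Gaskins (1971) fitted a Hermite series to the square root of the density by penalized likelihood, and de Montricher, Tapia and Thompson (1975) constrained the root to be nonnegative. Truncation in place of the penalty leads to the semi-nonparametric estimate of Gallant and Nychka (1987). Its consistency and rates have been obtained under smoothness and tail conditions, see also Fenton and Gallant (1996) and Kim (2006). Agarwal, Chen and Sarma (2015) studied an analogue for band-limited densities.

In this paper we show that the likelihood fit removes Kolmogorov's obstruction. With a nonnegative root and lacunary values of $N$ which do not grow too fast, the estimate is strongly consistent at almost all points for every density, in every dimension. We also give necessary and sufficient conditions for universal $L_1$ consistency, which apply to the Gallant–Nychka estimate as well. The population version of the fitted root is not a partial sum of the expansion of $\sqrt f$, and Carleson's theorem is not used. Instead we treat the likelihood equation as a monotone nonlinear equation and estimate its solution in a weighted $L_2$ norm adapted to $f$. This way of passing below the natural integrability comes from the theory of nonlinear elliptic equations, see Iwaniec and Sbordone (1994) as well as Bulíček, Diening and Schwarzacher (2016).

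## 2. The estimate

Let $X_1,X_2,\ldots$ be independent copies of a random vector $X\in\mathbb R^d$ with density $f$ and distribution $\mu$, and let $\mu_n$ be the empirical measure. We write $\mu(g)=\int g\,d\mu$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R^d)$.

Let $h_0,h_1,\ldots$ be the orthonormal Hermite functions with positive leading coefficients, and put $h_k(x)=\prod_i h_{k_i}(x_i)$ for a multi-index $k$. Denote by $\mathcal H_N$ the real span of the $h_k$, $k\in\{0,\ldots,N\}^d$, and by $\mathcal H_N^+$ the cone of its nonnegative members. Our estimate is

$$\hat f=\hat u^2,\qquad \hat u=\hat u_{n,N}=\arg\max\Big\{\prod_{i=1}^n g(X_i):\ g\in\mathcal H_N^+,\ \|g\|=1\Big\},$$

where $N=N(n)$. Equivalently, $\hat u$ maximizes the strictly concave functional $2\mu_n(\log g)-\|g\|^2$ over $\mathcal H_N^+$. Hence it is unique. The Gallant–Nychka estimate, in its basic form, is $\tilde f=\tilde u^2$, where $\tilde u$ is any measurable maximizer of $\prod|g(X_i)|$ over the unit sphere of $\mathcal H_N$.

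Consistency in $L_1$ will be governed by

$$N(n)\to\infty,\tag{1}$$

$$N^{d/2}(n)/n\to0.\tag{2}$$

For pointwise consistency we assume that

$$N(n)\in\{N_1,N_2,\ldots\},\quad\text{where }\inf_jN_{j+1}/N_j>1,\tag{3}$$

$$N^d(n)=O(n/\log^5n).\tag{4}$$

We use the standard facts that $|h_k|\le1$, that $\mathcal Fh_k=(-i)^kh_k$ for the unitary Fourier transform $\mathcal F$, and that

$$\begin{gathered}\sqrt2\,yh_k=\sqrt k\,h_{k-1}+\sqrt{k+1}\,h_{k+1},\qquad \sqrt2\,h_k'=\sqrt k\,h_{k-1}-\sqrt{k+1}\,h_{k+1},\\ -h_k''+y^2h_k=(2k+1)h_k,\end{gathered}\tag{5}$$

see Szegő (1959). In particular,

$$\|\partial^\alpha g\|\le(2N+2|\alpha|)^{|\alpha|/2}\|g\|,\qquad g\in\mathcal H_N.\tag{6}$$

By the compact Sobolev embedding and scaling, for a cube $I$ of side $t$ and any $\eta>0$,

$$|I|\sup_Ig^2\le C_\eta\int_Ig^2+\eta\sum_{|\alpha|\le d}t^{2|\alpha|}\int_I(\partial^\alpha g)^2.\tag{7}$$

Thus, for disjoint cubes of side $t\le N^{-1/2}$,

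$$\sum_I|I|\sup_Ig^2\le C\|g\|^2,\qquad g\in\mathcal H_{N+1}.\tag{8}$$

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$.

## 3. Lemmas

Lemmas 1–6 lead to the convergence of the bias, and Lemma 7 controls the random error. A nonnegative polynomial has even degree in each variable, so $\mathcal H_{2l+1}^+=\mathcal H_{2l}^+$. In this section $N$ is therefore taken even, and sufficiently large. A quantity is called *negligible* if it is $O(N^{-A})$ for every $A$, uniformly in the other variables. The symbol $\eta_N$ stands for such quantities.

**Lemma 1.** *There is $u_N\in\mathcal H_N^+$ with $\|u_N\|=1$ and*

$$\mu(g/u_N)\le\langle g,u_N\rangle,\qquad g\in\mathcal H_N^+.\tag{9}$$

*Moreover, for every $g\in\mathcal H_N^+$ with $\|g\|=1$,*

$$\|\hat u-g\|^2\le2\mu_n\big(\log(\hat u/g)\big).\tag{10}$$

**Proof.** The function $G_1=\prod(1+x_i^2)^{N/2}e^{-x_i^2/2}$ is in $\mathcal H_N^+$, and a multiple of it dominates the unit ball of $\mathcal H_N$. By Fatou's lemma, $\mu(\log(g/G_1))$ is upper semicontinuous on the unit vectors of $\mathcal H_N^+$. It attains a finite maximum at some $u_N$. For $g\in\mathcal H_N^+$ and $\theta>0$ we get

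$$\mu\big(\log(1+\theta g/u_N)\big)\le\log\|u_N+\theta g\|.$$

Dividing by $\theta\to0$ gives (9). The same argument applies to $\mu_n$ and $\hat u$. By Jensen's inequality, for unit $g$,

$$\mu_n(\log(g/\hat u))\le\log\langle g,\hat u\rangle\le-\|\hat u-g\|^2/2.\qquad\square$$

By (9) with $g=G_1$, the ratio $g/u_N$ is $\mu$-integrable for all $g\in\mathcal H_N$. Put

$$M=\lceil N^{2/5}\rceil,\qquad N'=N-2-2M,\qquad B_N=[-\sqrt{2N-4},\sqrt{2N-4}]^d.$$

**Lemma 2.** (i) *If $N/2\le L\le2N$, $|y|\ge\sqrt{2L}$ and $k\le L-2M$, then $|h_k(y)|\le\eta_N|h_L(y)|$.*

(ii) *There is $G\in\mathcal H_N^+$ such that $\|G\|\le N^C$, $G\ge1$ on $B_N$, and $|h_k|\le\eta_NG$ outside $B_N$ for all $k\in\{0,\ldots,N'\}^d$.*

**Proof.** By parity, let $y\ge\sqrt{2L}$. By (5), the ratios $q_k=h_{k+1}(y)/h_k(y)$ satisfy $q_0\ge2\sqrt L$ and, as long as $q_{k-1}>0$,

$$q_k\ge2\sqrt{L/(k+1)}-1/q_{k-1}.$$

Hence, if $b\ge1$ and $b+1/b\le2\sqrt{L/J}$, induction gives $q_k\ge b$ for all $k<J$. With $J=L$ and $b=1$ we get $0<h_0(y)\le\cdots\le h_L(y)$. With $J=L-M$ and $b=1+\sqrt{M/L}$ we get $h_{L-2M}(y)\le b^{-M}h_{L-M}(y)$. Since $b^{-M}\le\exp(-cN^{1/10})$, (i) follows.

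Now let $L=N-2=2m$. The Sonin function $S=h_m^2+h_m'^2/(2m+1-y^2)$ has derivative $2yh_m'^2/(2m+1-y^2)^2$. For $y^2\le2m$, therefore,

$$h_m^2(y)+h_m'^2(y)\ge S(0)\ge cm^{-1/2}.$$

Here we used $h_{2l}^2(0)=\pi^{-1/2}4^{-l}\binom{2l}{l}$ and $h_{2l+1}'^2(0)=(4l+2)h_{2l}^2(0)$. The function

$$G_0(y)=h_L(y)+N\,(h_m^2+h_m'^2)(y/\sqrt2)$$

is $e^{-y^2/2}$ times a polynomial of degree $N$. It is at least $1$ for $y^2\le2L$, and at least $h_L(y)>0$ elsewhere. In particular $|h_k|\le G_0$ everywhere for $k\le L$. By (i), $G(x)=\prod G_0(x_i)$ satisfies (ii). $\square$

We next localize the problem and pass from Hermite series to Fourier integrals. Let

$$R=N^{1/6},\qquad\lambda_0=\sqrt{2N-8M},\qquad\lambda=\sqrt{2N+8M},\qquad t=1/\lambda.$$

Let $\chi(x)=\prod\chi_0(x_i/R)$, where $\chi_0\in C_c^\infty(-2,2)$ is fixed, $0\le\chi_0\le1$, and $\chi_0=1$ on $[-1,1]$. Denote by $\Pi$ the Fourier projection on the frequencies $[-\lambda,\lambda]^d$, and by $\mathcal B$ the space of real $g\in L_2$ with $\Pi g=g$.

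**Lemma 3.** *Let $U=\chi u_N$. Then $\|\partial^\alpha(U-\Pi U)\|$ is negligible for each fixed $\alpha$. Moreover, there is a finite positive measure $\sigma$ with compact support such that*

$$U\,d\sigma=\chi^2f\,dx,\qquad|\mathcal F\sigma-\mathcal FU|\le\eta_N\ \text{ on }[-\lambda_0,\lambda_0]^d.$$

**Proof.** Write $u=u_N$. By Lemma 2(i) with $L=N+2M$, the $L_2$ norm of $\mathcal Fu$ outside $[-\sqrt{2L},\sqrt{2L}]^d$ is negligible. We have $\lambda-\sqrt{2L}\ge cN^{-1/10}$. The function $\mathcal F\chi$ has bounded $L_1$ norm, and negligible $L_1$ norm on $|\xi|\ge cN^{-1/10}$. Hence $\|U-\Pi U\|$ is negligible. The derivatives are covered by (6) and the inequality $\|\partial^\alpha(U-\Pi U)\|^2\le\|U-\Pi U\|\,\|\partial^{2\alpha}U\|$.

For $\xi\in[-\lambda_0,\lambda_0]^d$ let $g_\xi(x)=\chi(x)e^{-i\xi\cdot x}$, and let $p_\xi$ be the part of its Hermite expansion with $k\in\{0,\ldots,N'\}^d$. We claim that $|g_\xi-p_\xi|\le\eta_NG$ everywhere. For $d=1$,

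$$(-\partial^2+y^2-\xi^2)^sg_\xi=e^{-i\xi y}(-\partial^2+2i\xi\partial+y^2)^s\chi_0(y/R).$$

This function has norm at most $C_sR^{1/2}N^{s/3}$, because $|\xi|/R$ and $R^2$ are $O(N^{1/3})$. For $k=N'+j$, $j\ge1$, we have $2k+1-\xi^2\ge M+j$. By (5),

$$|\langle g_\xi,h_k\rangle|\le C_sR^{1/2}N^{s/3}(M+j)^{-s}$$

for every $s$. So the coefficients omitted from $p_\xi$ have a negligible absolute sum. Taking products, this holds for every $d$, and the claim follows on $B_N$. Outside $B_N$ we have $g_\xi=0$, while $|p_\xi|\le\eta_NG$ by Lemma 2(ii).

The linear functional $g\mapsto\langle g,u\rangle-\mu(g/u)$ on $\mathcal H_N$ vanishes at $u$ and, by (9), is nonnegative on $\mathcal H_N^+$. By the bipolar theorem it is a limit of functionals $g\mapsto\nu_l(g)$, where the $\nu_l$ are positive measures with finite support. As $\nu_l(h_0)$ is bounded, we may assume that $\nu_l\to\nu$ vaguely. Since $\nu_l(u)\to0$, we have $u\,d\nu=0$. Put

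$$d\sigma=\chi\,(fu^{-1}dx+d\nu),\qquad d\nu_l'=fu^{-1}dx+d\nu_l.$$

Then $U\,d\sigma=\chi^2f\,dx$, and $\nu_l'(g)\to\langle g,u\rangle$ for $g\in\mathcal H_N$. Applying this to $p_\xi$ and to $G$ yields

$$\Big|\int e^{-i\xi\cdot x}(d\sigma-U\,dx)\Big|=\lim_l\Big|\nu_l'(g_\xi)-\int g_\xi u\Big|\le2\eta_N\langle G,u\rangle,$$

which is negligible. $\square$

The cubes $I$ of the grid $t\mathbb Z^d$ will be called *cells*. A *weight* is a positive function $\phi$ taking a constant value $\phi_I$ on each cell. Let $[\phi]$ be the supremum, over all rectangles with sides parallel to the axes, of the product of the averages of $\phi$ and $1/\phi$. For a function $g$ and a signed measure $\tau$ put

$$\|g\|_\phi^2=\int|g|^2\phi,\qquad\|g\|_{\phi,\infty}^2=\sum_I\phi_I|I|\sup_I|g|^2,\qquad\|\tau\|_{\phi,1}^2=\sum_I\phi_I\frac{|\tau|(I)^2}{|I|}.$$

Clearly $\|g\|_\phi\le\|g\|_{\phi,\infty}$ and $|\tau(g)|\le\|g\|_{1/\phi,\infty}\|\tau\|_{\phi,1}$.

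The Hardy–Littlewood maximal operator $\mathcal M$ and the Hilbert transform are bounded in $L_2$ with an $A_2$ weight, with bounds depending only on the dimension and the $A_2$ constant, see Muckenhoupt (1972) and Hunt, Muckenhoupt and Wheeden (1973). In each variable $\Pi$ is a combination of two modulated Hilbert transforms. Hence

$$\|\mathcal Mg\|_\phi+\|\Pi g\|_\phi\le C\|g\|_\phi.\tag{11}$$

Let $\kappa(x)=t^{-d}(1+|x|/t)^{-d-1}$. We have $\sup_I\kappa*|g|\le C\inf_I\mathcal Mg$. Also $|\Pi g|+t|\nabla\Pi g|\le C\kappa*|\Pi g|$, since $\Pi g$ is reproduced by a Schwartz kernel of scale $t$. Therefore

$$\|\kappa*|g|\|_{\phi,\infty}+\big\||\Pi g|+t|\nabla\Pi g|\big\|_{\phi,\infty}\le C\|g\|_\phi.\tag{12}$$

In (11) and (12), $C$ depends only on $d$ and a bound for $[\phi]$.

Finally, fix an even Schwartz function $K_0\ge0$ with spectrum in $[-\frac12,\frac12]^d$ and with $K_0\ge1$ on $[-1,1]^d$. Put $K(x)=t^{-d}K_0(x/t)$. For every positive measure $\nu$,

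$$\nu(I)/|I|\le K*\nu\quad\text{on }I.\tag{13}$$

The next lemma is the main step.

**Lemma 4.** *For every $A\ge1$ there are $\varepsilon\in(0,1/(4d)]$ and $C$, depending only on $A$ and $d$, with the following property. Let $\omega\le1$ be a weight with $[\omega]\le A$, and let $\phi=\omega^\varepsilon$. Let $U\ge0$ and $\rho>0$ be continuous, and let $\sigma$ be a finite positive measure with compact support such that $\int_IU\rho^{-2}d\sigma\le A|I|$ for all cells. Put $d\tau=(1-U/\rho)\,d\sigma$. If some $w\in\mathcal B$ satisfies*

$$\|U-\rho-w\|_{\phi,\infty}\le\delta,\qquad|\tau(g)-\langle w,g\rangle|\le\delta\|g\|_{1/\phi}\ \text{ for all }g\in\mathcal B,\tag{14}$$

*then $\|U-\rho\|_\phi\le C\delta$.*

**Proof.** By Jensen's inequality $[\omega^\theta]\le A$ for $|\theta|\le1$. Thus the constants below depend on $A$ but not on $\varepsilon\le1/4$. Put $W=\|w\|_\phi$, which is finite. We first show that

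$$\|\tau\|_{\phi,1}\le C(W+\delta).\tag{15}$$

The negative part $\tau_-$ is carried by $\{U>\rho\}$, so $d\tau_-\le|U-\rho|U\rho^{-2}d\sigma$. Hence $\tau_-(I)\le A|I|\sup_I|U-\rho|$. Applying (12) to the cellwise supremum of $|U-\rho|$ gives

$$\|K*\tau_-\|_\phi\le C\|U-\rho\|_{\phi,\infty}\le C(W+\delta).$$

For bounded real $h$ with compact support we have $K*h\in\mathcal B$. By (14) and (12),

$$|\langle K*\tau,h\rangle|=|\tau(K*h)|\le C(W+\delta)\|h\|_{1/\phi}.$$

So $\|K*\tau\|_\phi\le C(W+\delta)$. Since $|\tau|=\tau+2\tau_-$, (13) yields (15).

Next we show, by the conjugation method of Coifman, Rochberg and Weiss (1976), that

$$\|\phi^{-1}\Pi(\phi w)-w\|_{\phi,\infty}\le C\varepsilon W.\tag{16}$$

For $h$ as above and complex $|\zeta|\le1/4$, apply (12) with the weight $\omega^{\varepsilon-2\operatorname{Re}\zeta}$. This gives

$$\|\omega^{-\zeta}\Pi(\omega^\zeta h)\|_{\phi,\infty}\le C\|h\|_\phi.$$

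On any finite set of cells, the function inside the norm is analytic in $\zeta$ and equals $\Pi h$ at $\zeta=0$. The Schwarz lemma at $\zeta=\varepsilon$ gives

$$\|\phi^{-1}\Pi(\phi h)-\Pi h\|_{\phi,\infty}\le C\varepsilon\|h\|_\phi.$$

Take for $h$ the restrictions of $w$ to growing cubes. As $\Pi$ maps $L_2$ continuously into $L_\infty$, Fatou's lemma gives (16).

Now use (14) with $g=\Pi(\phi w)$. We have $\langle w,g\rangle=W^2$, and $\|g\|_{1/\phi}\le CW$ by (11). Moreover,

$$\tau(g)=\tau\big(\phi(U-\rho)\big)-\tau\big(\phi(U-\rho-w)\big)+\tau(g-\phi w).$$

The first term equals $-\int\phi(U-\rho)^2\rho^{-1}d\sigma$, which is nonpositive. The other two are bounded by means of (14)–(16). Thus

$$W^2\le C\delta W+C(\delta+\varepsilon W)(W+\delta).$$

For small enough $\varepsilon$ this implies $W\le C\delta$, and the lemma follows. $\square$

Let $F(x,s)$, $s>0$, be the Poisson integral of $f$, and let $F(x,0)=f(x)$. It is positive and harmonic, $\int F(x,s)dx=1$, and $F(x,s)\to f(x)$ almost everywhere as $s\to0$, see Stein (1970, Chapter III). With $\nabla$ denoting the gradient in $(x,s)$, put

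$$\rho=F(\cdot,t)^{1/2},\qquad\Gamma=s^2|\nabla F|^2/F.$$

The form of the Poisson kernel shows that the values of $F$ on $3I\times[t/2,2t]$ are comparable. Together with the semigroup property, it also gives

$$\begin{gathered}s|\nabla F|\le CF,\qquad F(x,s)\le C(t/s)^dF(x,t)\quad(0<s\le2t),\\ \int_IF(x,s)\,dx\le C|I|\inf_I\rho^2\quad(0\le s\le t).\end{gathered}\tag{17}$$

We write $t_j$ for the value of $t$ corresponding to the number $N_j$ in (3).

**Lemma 5.** *There are weights $\omega_t\le1$, $0<t\le1/2$, such that $[\omega_t]\le C$, $\inf_t\omega_t(x)>0$ for almost all $x$, and*

$$\omega_t(x)\le C(1+|x|)^{-1/4}(1+F(x,t))^{-1/4}.\tag{18}$$

*For $0<\varepsilon\le1/(4d)$, the quantities*

$$\mathcal E(t)=\frac1t\int_0^{2t}\!\!\int\Gamma(x,s)\,\omega_t^\varepsilon(x)\,dx\,ds$$

*satisfy $\sum_j\mathcal E(t_j)<\infty$.*

**Proof.** By the weak type $(1,1)$ inequality, $g=(\mathcal Mf)^{1/4}1_{\{\mathcal Mf>1\}}$ is in $L_2$. Let $\mathcal M_*$ be the maximal operator over rectangles with sides parallel to the axes, and let $b$ be its norm in $L_2$. Following Rubio de Francia (1984), put

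$$V=1+\sum_{l\ge0}(2b)^{-l}\mathcal M_*^lg.$$

Then $V-1\in L_2$, $V\ge\max(1,\mathcal Mf)^{1/4}$ and $\mathcal M_*V\le2bV$. The function $Y=\prod(1+|x_i|)^{-1/2}$ also satisfies $\mathcal M_*Y\le CY$.

Let $\bar V,\bar Y$ be obtained by averaging over cells. If $Q$ is a rectangle and $Q'$ is the union of the cells meeting it, the average of $\bar V$ over $Q$ is at most $3^d$ times that of $V$ over $Q'$. Hence it is at most $C\inf_Q\bar V$. The same holds for $\bar Y$. Consequently $\omega_t=\bar Y/\bar V$ has $[\omega_t]\le C$. Also $cY/V\le\omega_t\le1$. Finally, (18) holds because $\sup_IF(\cdot,t)\le C\inf_I\mathcal Mf$.

In the rest of the proof constants may depend on $\varepsilon$. Let $a=\varepsilon/4$, $\psi(x)=(1+|x|^2)^{-a/2}$, and

$$\Phi(y)=\int_0^\infty\frac{\min(y,v)}{v(1+v)^a}\,dv.$$

Then $0\le\Phi(y)\le Cy^{1-a/(2d)}$ and $-\Delta\Phi(F)=|\nabla F|^2F^{-1}(1+F)^{-a}$. Integrate the last identity against $s\chi_0(s)\psi(x)$ and apply Green's formula. The boundary term at $s=0$ is nonpositive, and $|\Delta(s\chi_0\psi)|\le C\psi$. Hence, by Hölder's inequality,

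$$\int_0^1\!\!\int\frac{s|\nabla F|^2\,\psi}{F(1+F)^a}\,dx\,ds\le C\int_0^2\!\!\int\psi\,\Phi(F)\,dx\,ds\le C\|\psi\|_{L_{2d/a}}<\infty.\tag{19}$$

To justify the integration by parts, replace $F$ by $F(x,s+\eta)$ and $\psi$ by $\psi\prod\chi_0(\eta x_i)$, and let $\eta\to0$ using Fatou's lemma.

By (17) and (18), $\omega_t^\varepsilon\le C(t/s)^{ad}\psi\,(1+F(x,s))^{-a}$ for $s\le2t$. Since $t_j\asymp N_j^{-1/2}$, condition (3) makes $\sum_{j:\,2t_j\ge s}(s/t_j)^{1-ad}$ bounded in $s$. Thus $\sum_j\mathcal E(t_j)$ is at most a multiple of the left side of (19). $\square$

**Lemma 6.** *For every density $f$ and every sequence $N_j$ as in (3),*

$$u_{N_j}(x)\to\sqrt{f(x)}\quad\text{for almost all }x.$$

**Proof.** We apply Lemma 4 with $U,\sigma$ from Lemma 3, $\rho$ as above and $\omega=\omega_t$. By (17),

$$\int_IU\rho^{-2}d\sigma\le\int_If\rho^{-2}\le C|I|.$$

So $A$, $\varepsilon$ and $a=\varepsilon/4$ depend only on $d$. Put

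$$r=K*\rho\Big/\!\int K,\qquad w=\Pi U-r\in\mathcal B.$$

We shall verify (14) with $\delta^2=C(\mathcal E(t)+N^{-a/20})$.

Let $\gamma$ equal $\sup_I\Gamma(\cdot,t)^{1/2}$ on each cell $I$. The mean value property of $\nabla F$ gives $\gamma^2\le Ct^{-d-1}\int_{t/2}^{2t}\int_{3I}\Gamma$ on $I$. The values of $\phi$ on neighboring cells are comparable, since $[\phi]\le C$. Hence

$$\|\gamma\|_\phi^2\le C\mathcal E(t).\tag{20}$$

As $t|\nabla\rho|\le\gamma$, for $x\in I$ we have $|\rho(x)-\rho(x-v)|\le C(1+|v|/t)^{d+1}\inf_I\mathcal M\gamma$. Integrating against $K(v)$ and using (11) and (20), we obtain

$$\|r-\rho\|_{\phi,\infty}^2\le C\mathcal E(t).\tag{21}$$

By Lemma 3 and (7), $\|U-\Pi U\|_{\phi,\infty}$ is negligible. This proves the first part of (14).

Let now $g\in\mathcal B$ and $\|g\|_{1/\phi}=1$, so that $\|g\|\le1$. Since $d\tau=d\sigma-\chi^2f\rho^{-1}dx$,

$$\tau(g)-\langle w,g\rangle=\langle r-\rho,g\rangle+\int\frac{g(1-\chi^2)f}{\rho}+\big(\sigma(g)-\langle U,g\rangle\big)+\int\frac g\rho\,(f-\rho^2).$$

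The integrals converge absolutely by (12) and (17). The first term is covered by (21). By (12), (17) and (18), the square of the second is at most

$$C\sum_{I\not\subset[-R,R]^d}\phi_I\int_If\le CR^{-a}.$$

For the third term write $g=g_1+g_2$, where $g_1$ is the part of $g$ with spectrum in $[-\lambda_0,\lambda_0]^d$. By Lemma 3 the contribution of $g_1$ is negligible. The spectrum of $K$ lies in the same cube, so (13) gives the unweighted bound

$$\|\sigma\|_{1,1}\le\|K*\sigma\|\le\|K*U\|+\eta_N\le C.$$

Hence the contribution of $g_2$ is at most $C\|g_2\|$. The spectrum of $g_2$ lies in $2d$ slabs of width $\lambda-\lambda_0\le CN^{-1/10}$. Split $g$ into its parts inside and outside $[-T,T]^d$. To the inner part apply the Cauchy–Schwarz inequality in the variable across the slab and Plancherel's theorem in the others. To the outer part apply (18). With $T=N^{1/20}$ we get

$$\|g_2\|^2\le C(TN^{-1/10}+T^{-a})\le CN^{-a/20}.$$

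For the fourth term, Taylor's formula in $s$ and the equation $\partial_s^2F=-\Delta_xF$ give, for $z\in C_c^1(\mathbb R^d)$,

$$\int z\,(f-\rho^2)=-\int z\,t\,\partial_sF(\cdot,t)+\int_0^t\!\!\int s\,\nabla z\cdot\nabla_xF\,dx\,ds.$$

Take for $z$ the product of $g/\rho$ and a slowly varying cutoff tending to $1$. By (20), the first integral on the right is at most $C\mathcal E(t)^{1/2}$ in absolute value. By (17), $|\nabla z|\le C(|g|+t|\nabla g|)/(t\rho)$ and, for $s\le t$,

$$\int_I\frac{s|\nabla F|}{\rho}\,dx\le\Big(\int_I\Gamma\,dx\Big)^{1/2}\Big(\int_I\frac F{\rho^2}\,dx\Big)^{1/2}\le C\Big(|I|\int_I\Gamma\,dx\Big)^{1/2}.$$

Summing over cells and using (12), we bound the second integral by

$$\frac Ct\int_0^t\Big(\int\Gamma\phi\,dx\Big)^{1/2}ds\le C\mathcal E(t)^{1/2}.$$

This completes the verification of (14).

Lemmas 4 and 5 now show that $\int(\chi u_N-\rho)^2\omega_t^\varepsilon$ is summable over $N=N_j$. Almost every $x$ has $\inf_t\omega_t(x)>0$, and $\chi(x)=1$ for large $N$. Therefore

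$$\sum_j\big(u_{N_j}(x)-F(x,t_j)^{1/2}\big)^2<\infty$$

almost everywhere. Since $F(x,t_j)\to f(x)$ almost everywhere, the proof is complete. $\square$

For fixed $N$ put $\ell_n=\mu_n(\log(\hat u_{n,N}/u_N))\ge0$ and $\Delta_{n,N}=E\ell_n$.

**Lemma 7.** *For $N\le n^2$ and $T\ge1$,*

$$Ee^{n\ell_n}\le\exp(CN^d\log n),\qquad\Delta_{n,N}\le CN^dn^{-1}\log n,\tag{22}$$

$$\Delta_{n,N}\le C\log n\,\big\{n^{-1}(TN^{1/2}\log n)^d+P(|X|>T)\big\}.\tag{23}$$

*Moreover, for $k\ge1$,*

$$E\int\max_{2^k\le n\le2^{k+1}}(\hat u_{n,N}-u_N)^2\,dx\le Ck^2\Delta_{2^k,N}.\tag{24}$$

**Proof.** We use bracketing, as in Wong and Shen (1995). Let $u=u_N$, and let $g$ range over the unit vectors of $\mathcal H_N^+$. By (9), $\mu(g/u)\le1$. Suppose that on a set $B$ each $g/u$ lies within $v_0$ of a member $v$ of a $D$-dimensional subspace of $L_1(B,\mu)$, where $v_0\ge0$ is a fixed function with $\mu(v_0)\le1/n$.

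By Auerbach's lemma the subspace has a basis $e_1,\ldots,e_D$ of unit vectors whose coordinate functionals have norm one. Round the coordinates of $v$ towards zero to multiples of $1/(nD)$, obtaining $v'$. On $B$,

$$g/u\le|v'|+(nD)^{-1}\sum_l|e_l|+v_0.$$

There are at most $(4nD+1)^D$ such majorants, each with integral at most $1+4/n$. With $p=\mu(B^c)$ it follows that

$$E\sup_g\prod_{i:\,X_i\in B}\frac{g(X_i)}{u(X_i)}\le(4nD+1)^D(1+4/n+p)^n.\tag{25}$$

Taking $B=\mathbb R^d$, the subspace $\mathcal H_N/u$ and $v_0=0$ proves (22). This choice also gives a function $e=\sum|e_l|$ with $g/u\le e$ for all $g$ and $\mu(e)=(N+1)^d$.

For $T>N^{1/2}$, (23) follows from (22). Otherwise let $B=[-T,T]^d\subset B_N$. Cover $B$ by cubes of side $N^{-1/2}$, and replace $g$ on each by its Taylor polynomial of degree $s-1$. By (6) the error is at most

$$(N+s+1)^{d/2}\big(2d^2(1+s)\big)^{s/2}/s!,$$

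which is below $1/(n\|G\|)$ for $s=\lceil C\log n\rceil$. So (25) applies with $v_0=G/(n\|G\|u)$ and $D\le C(TN^{1/2}\log n)^d$. By Jensen's inequality, the observations in $B$ contribute at most $CDn^{-1}\log n+p$ to $\Delta_{n,N}$. The others contribute at most

$$\int_{B^c}\log e\,d\mu\le p\log\big(n(N+1)^d\big)+1/n.$$

This proves (23).

The variables $\log(\hat u_{n,N}/u)(X_i)$, $i\le n$, are bounded above by $e(X_i)$ and have a nonnegative sum, so they are integrable. By symmetry each has mean $\Delta_{n,N}$. Hence (10) gives, for $m\le n$,

$$E\|\hat u_{m,N}-\hat u_{n,N}\|^2\le2(\Delta_{m,N}-\Delta_{n,N}),\qquad E\|\hat u_{m,N}-u\|^2\le2\Delta_{m,N}.$$

We finish by the Rademacher–Menshov argument. Each interval $[2^k,n]$ is a union of dyadic intervals, at most one of each length $1,2,\ldots,2^k$. For a given length, the expected squared norms of the increments over all dyadic intervals in $[2^k,2^{k+1}]$ add up to at most $2\Delta_{2^k,N}$. The Cauchy–Schwarz inequality gives (24). $\square$

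## 4. Consistency

Our main result follows from Lemmas 6 and 7.

**Theorem 1.** *Let $f$ be any density on $\mathbb R^d$. If (1), (3) and (4) hold, then for almost all $x$*

$$\hat f(x)\to f(x)\ \text{ almost surely},\qquad E|\hat f(x)-f(x)|\to0.$$

*If $E\log^5(2+|X|)<\infty$, condition (4) may be replaced by $N^{d/2}(n)=O(n^{1-\beta})$ for some $\beta>0$.*

Thus the restriction $p>1$ of Greblicki and Pawlak (1985), which is unavoidable for the linear estimate even under (3), is not needed for $\hat f$. Any sequence $N(n)$ can be brought to the form (3) by changing it by a bounded factor. We do not know whether (3) can be dropped, whether (4) can be weakened to (2) for all densities, or whether the theorem holds for $\tilde f$.

**Proof of Theorem 1.** Let $\mathcal N_k=\{N(n):2^k\le n<2^{k+1}\}$. By (3) and (4), $\sum_{N\in\mathcal N_k}N^d=O(2^kk^{-5})$. By (22), summing over large $k$,

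$$\sum_k\sum_{N\in\mathcal N_k}k^2\Delta_{2^k,N}<\infty.\tag{26}$$

Under the alternative assumptions, $\mathcal N_k$ has $O(k)$ elements, and we use (23) with $T=2^{\beta k/(2d)}$. The $k$-th term of (26) is then of order at most

$$k^4\big\{k^d2^{-\beta k/2}+P(|X|>2^{\beta k/(2d)})\big\},$$

which is again summable.

By (24), (26) and Fubini's theorem, for almost all $x$,

$$\sum_kE\max_{2^k\le n<2^{k+1}}\big(\hat u_{n,N(n)}(x)-u_{N(n)}(x)\big)^2<\infty.$$

In view of Lemma 6, $\hat u(x)\to\sqrt{f(x)}$ almost surely and in the mean square. Both assertions follow. $\square$

Slower growth of $N$ gives stronger types of convergence.

**Theorem 2.** *Let $f$ be any density on $\mathbb R^d$. If (1) and (3) hold and $N^{3d/2}(n)\,n^{-1}\log n\to0$, then $\hat f(x)\to f(x)$ completely and in the mean square for almost all $x$.*

**Proof.** By (8) and (10), $Z_n=\sup_x(\hat u-u_N)^2\le CN^{d/2}\ell_n$. By (22),

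$$P(Z_n>y)\le\exp\big(CN^d\log n-cnyN^{-d/2}\big).$$

Given $y_0>0$, for large $n$ this is at most $\exp(-yn^{1/2})$ for all $y\ge y_0$. Hence $\sum_nP(Z_n>y_0)<\infty$ and $EZ_n^2\to0$. It remains to apply Lemma 6. $\square$

For the integrated error we need neither (3) nor the sign constraint, and the conditions are exact.

**Theorem 3.** *Let $N(n)$ be arbitrary, and let $f_n$ denote either $\hat f$ or $\tilde f$. The following statements are equivalent:*

(i) *$\int|f_n-f|\to0$ in probability for every density $f$;*

(ii) *for every density $f$ and $\eta>0$ there is $b>0$ such that $P(\int|f_n-f|>\eta)\le e^{-bn}$ for all large $n$;*

(iii) *(1) and (2) hold.*

For $d=1$ these are the conditions which Greblicki and Pawlak found for the linear estimate. They allow the number of fitted coefficients to be any $o(n^2)$. No smoothness, moment or entropy assumption is made, and the expected log-likelihood may be infinite. The proof of necessity uses only uniform densities on cubes. Since $\int|f_n-f|=2\int(f-f_n)_+$, dominated convergence gives the following corollary.

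**Corollary 1.** *If $\hat f(x)\to f(x)$ in probability for almost all $x$ whenever $f$ is uniform on a cube, then (1) and (2) hold. In particular, $\beta>0$ in Theorem 1 cannot be replaced by $\beta=0$.*

**Proof of Theorem 3.** Let $v$ denote $\hat u$ or $\tilde u$. Clearly (ii) implies (i).

Assume (iii) and fix $\eta\in(0,1)$. Choose a strictly positive unit vector $r$ in some $\mathcal H_{N_0}$ with $\|r-\sqrt f\|\le\eta^2$. To obtain it, approximate $f^{1/4}$ in $L_4$ by a polynomial times $e^{-|x|^2/4}$, square, add a small multiple of $h_0$, and normalize.

We use a randomized form of the convexity argument in van de Geer (1993). For $N\ge N_0$ and every real $\theta$,

$$\mu_n(\log|r+\theta v|)\le\mu_n(\log|v|)+\log(1+|\theta|).$$

This follows by comparing $\tilde u$ with $r+\theta\tilde u$, and $\hat u$ with $r+|\theta|\hat u$. Put $\theta=\eta Z$, with $Z$ standard Cauchy, and average over $Z$. Since $E\log|y+zZ|=\log|y+iz|\ge\log\max(|y|,|z|)$, the function

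$$\psi=\min(|v|/r,\,1/\eta)$$

satisfies $\mu_n(\log\psi)\ge-c_\eta$, where $c_\eta=E\log(1+\eta|Z|)\to0$ as $\eta\to0$. Using also $\int|f-r^2|\le2\eta^2$, we get

$$\mu_n(\psi)\ge1-c_\eta,\qquad\mu(\psi)\le\langle|v|,r\rangle+2\eta.\tag{27}$$

We compare the two integrals by a partition argument, as in Devroye and Györfi (1985). Take a cube $B$ and a number $A$ with $\mu(B^c)\le\eta^2$ and $\int(f-A)_+\le\eta^2$. Divide $B$ into equal cubes $I$ of side between $\delta N^{-1/2}/2$ and $\delta N^{-1/2}$, where $\delta\le1$. Let $\psi^+$ equal $\sup_I\psi$ on $I$ and $1/\eta$ on $B^c$. By (6) and (8),

$$\int_B(\psi^+-\psi)\le C_{r,B}\,\delta N^{-1/2}\sum_I|I|\sup_I(|v|+|\nabla v|)\le C_{r,B}'\,\delta.$$

For a small fixed $\delta$, therefore, $\mu(\psi^+)\le\mu(\psi)+3\eta$.

By (2) the partition, including $B^c$, has $o(n)$ members. By Hoeffding's inequality, outside an event of probability $2^{o(n)}e^{-2n\eta^4}$, we have $\mu_n(S)-\mu(S)\le\eta^2$ for all unions $S$ of its members. Then $\mu_n(\psi^+)\le\mu(\psi^+)+\eta$, and (27) gives $\langle|v|,r\rangle\ge1-c_\eta-6\eta$. Hence

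$$\int|f_n-f|\le2\big\||v|-\sqrt f\big\|\le2\eta^2+2(2c_\eta+12\eta)^{1/2}.$$

As $\eta$ is arbitrary, (ii) follows.

Assume (i). For fixed $N$, the squares of unit vectors of $\mathcal H_N$ form a compact subset of $L_1$ containing no uniform density. This proves (1).

Suppose that $N^{d/2}\ge c_1n$ along a subsequence, with $c_1>0$, and let $f$ be uniform on a cube $B$. Consider the cubes $I$ of the grid $N^{-1/2}\mathbb Z^d$ which meet $B$. We show that $f_n$ puts a fixed amount of mass on those which contain observations.

Let $m$ be the largest odd integer not exceeding $N/4$, and let $T_m$ be the Chebyshev polynomial. For real $x$ and $|y|\le\sqrt m$ put

$$E_m(x)=e^{-x^2/2}\sum_{l=0}^m\frac{(x^2/2)^l}{l!},\qquad k_y(x)=E_m(x)\Big(\frac{T_m(s)}{ms}\Big)^2,\qquad s=\frac{x-y}{8\sqrt m}.$$

The function $k_y$ is nonnegative and equals $e^{-x^2/2}$ times a polynomial of degree at most $N$. We have $E_m\le\min(1,2^me^{-x^2/4})$. For $|s|\le1$, $|T_m(s)|=|\sin(m\arcsin s)|\le\min(1,m|s|)$. For $|s|>1$, we have $|x|\ge7\sqrt m|s|$ and $|T_m(s)|\le(2|s|)^m$, so that $E_mT_m^2\le(8s^2e^{-12s^2})^m\le1$. Thus everywhere

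$$k_y(x)\le\min\big(1,\,64m^{-1}(x-y)^{-2}\big).$$

Let $k_I(x)=\prod k_{y_i}(x_i)$, where $y$ is the center of $I$. Then $k_I\in\mathcal H_N^+$, $\sum_Ik_I\le C$ and $\int k_I\le C|I|$. Since $E_m\to1$ uniformly on bounded sets, also $k_I\ge4^{-d}$ on $I$ for large $N$.

By the Cauchy–Schwarz inequality,

$$g=\sum_I\big(\mu_n(I)/|I|\big)^{1/2}k_I$$

has $\|g\|\le C$. Put $a_I=|I|\sup_Iv^2$. Comparing the likelihoods of $v$ and $g/\|g\|$, and using Jensen's inequality, we obtain

$$-C\le\sum_{\mu_n(I)>0}\mu_n(I)\log\frac{a_I}{\mu_n(I)}\le\log\sum_{\mu_n(I)>0}a_I.$$

Let $S$ be the union of the cubes with $\mu_n(I)>0$. By (6) and (7) with small $\eta$, it follows that $\int_Sf_n\ge c_2$, where $c_2>0$ depends only on $d$. On the other hand,

$$\int_Sf\le nN^{-d/2}/|B|\le1/(c_1|B|).$$

For $|B|\ge2/(c_1c_2)$ this contradicts (i). Hence (2) holds. $\square$

## 5. Rates of convergence

Suppose that, for some $m>0$,

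$$\inf_{g\in\mathcal H_N^+}\|g-\sqrt f\|=O(N^{-m/2}).\tag{28}$$

This holds, for example, if $m>d/2$ and the Hermite coefficients $b_k$ of $f^{1/4}(\sqrt2\,x)$ satisfy $\sum|k|^mb_k^2<\infty$. Indeed, by (8) applied to dyadic blocks, the partial sums of that expansion are uniformly bounded. One may then take for $g$ the square of the partial sum of degree $\lfloor N/2\rfloor$, evaluated at $x/\sqrt2$.

**Theorem 4.** *Let all moments of $X$ be finite and let (28) hold. If (3) holds and $N(n)\asymp n^{2/(2m+d)}$, then for every $\eta>0$ and almost all $x$*

$$|\hat f(x)-f(x)|=O(n^{-m/(2m+d)+\eta})\quad\text{almost surely}.$$

The exponent $m/(2m+d)$ is the usual one for smoothness $m$, so the restriction (3) does not affect it. For $d=1$ it exceeds the exponent $(2m-1)/4m$ of Greblicki and Pawlak (1985), although the hypotheses of the two results are different.

**Proof of Theorem 4.** For numbers $g,s\ge0$ and $u>0$,

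$$\frac{s+u}{u}\,(g-u)(s-u)\ge\frac12(s-u)^2-\frac92(s-g)^2.\tag{29}$$

Indeed, if $(g-u)(s-u)\ge0$, the left side is at least $(g-u)(s-u)\ge\frac12(s-u)^2-\frac12(s-g)^2$. Otherwise $u$ lies between $g$ and $s$, so $|s-u|\le|s-g|$. The left side is then at least $-3(s-g)^2$ if $s\le2u$, and at least $-s^2\ge-4(s-g)^2$ if $s>2u$.

Take $s=\sqrt f$, $u=u_N$ and $g\in\mathcal H_N^+$. The left side of (29) has integral $\mu(g/u_N)-\langle g,u_N\rangle\le0$. Hence $\|u_N-\sqrt f\|\le3\|g-\sqrt f\|$.

Put $b=2m/(2m+d)$. By (28), $\|u_N-\sqrt f\|^2=O(n^{-b})$. By (23) with $T=n^{\eta/(2d)}$, $\Delta_{n,N}=O(n^{-b+\eta})$. The sets $\mathcal N_k$ now have bounded size, so (24) gives

$$\sum_k2^{k(b-2\eta)}\,E\int\max_{2^k\le n<2^{k+1}}\big(\hat u_{n,N(n)}-\sqrt f\big)^2dx<\infty.$$

The theorem follows from Fubini's theorem. $\square$
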